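# Pathways Without Worst Cases: Multitask Generalization from the Features a Supernet Computes

Claude

*Autonomous unpublished manuscript*

## Abstract

In multipath multitask learning, each task composes its representation from modules of a shared supernet. Li and Oymak (2023) bounded the excess risk of this method by worst-case Gaussian complexities, which charge every layer for the hardest features that the earlier layers could produce. We remove the worst case. Under the same assumptions, each module and head pays only the empirical Gaussian complexity of its class on the features that it receives from the trained supernet on the training set. No held-out data are needed. Our theorem implies theirs and can be informative at exponentially smaller sample sizes. Penalizing by the bound gives an oracle inequality that involves only the feature distributions of the comparator. For $\Gamma$-Lipschitz modules, the weight of a layer grows by $\sqrt2\,\Gamma$ for each subsequent layer. A minimax lower bound shows that the constant $\sqrt2$ is optimal, and that all module weights are optimal up to one logarithmic factor.

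## 1 Introduction

Multitask learning (MTL) saves samples by sharing representations. In Multipath MTL the sharing is selective: layer $\ell$ of an $L$-layer supernet holds several modules from a class $\Psi_\ell$. Each task picks a pathway from a set $\mathcal A$ and a head from a class $\mathcal H$. For $T$ tasks with $N$ samples each, the main theorem of Li and Oymak (2023) bounds the excess risk of empirical risk minimization (ERM) by

$$
\widetilde{\mathcal G}_N(\mathcal H)+\sum_{\ell=1}^L\sqrt{\hat K_\ell}\,\widetilde{\mathcal G}_{NT}(\Psi_\ell)+\sqrt{\frac{\log|\mathcal A|}{N}},\tag{1}
$$

up to depth-dependent and logarithmic factors and a confidence term. Here $\hat K_\ell$ counts the modules in use, and $\widetilde{\mathcal G}$ is Gaussian complexity maximized over all possible inputs to a layer.

The purpose of a representation is to make the next stage easier to learn, for example by discarding irrelevant directions. Bound (1) cannot see whether this has happened, because one bad representation in the class determines the price for all of them. Li and Oymak point to the difficulty of following features along pathways, and their input-dependent refinement still maximizes over all earlier modules. Even for one shared representation, the chain rule of Tripuraneni, Jordan, and Jin (2020) maximizes the head complexity over representations. This leads to our question.

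> **Q:** Can each module be charged only for the features that reach it in the trained supernet?

We answer yes and determine the cost in depth.

- **A bound at the realized features.** Suppose $T_\ell^k$ tasks use module $(\ell,k)$, and let $Z_\ell^k$ be the training features that enter it. Theorem 1 replaces (1) by
$$
\frac1T\sum_{t=1}^T\widehat{\mathcal G}_{Z_{L+1}^t}(\mathcal H)+\sum_{\ell=1}^L\sum_k\frac{T_\ell^k}{T}\,\widehat{\mathcal G}_{Z_\ell^k}(\Psi_\ell)+\sqrt{\frac{\mathrm{Route}}{N}}.\tag{2}
$$
Here $\widehat{\mathcal G}$ is empirical Gaussian complexity, and $\mathrm{Route}\le\log|\mathcal A|$ measures the entropy of the chosen pathways. The same sample trains the supernet and evaluates (2).

- **An oracle inequality.** A penalized ERM competes with every supernet at a price set by that supernet's own feature distributions (Theorem 2). Section 4 gives a $p$-dimensional problem that it learns from a total sample size nearly linear in $p$, while (1) is vacuous for all $N\le e^{p/32}$.

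- **The optimal growth in depth.** The terms in (2) carry weights that grow by $\sqrt2\,\Gamma$ per layer, where worst-case bounds have $\Gamma$. Theorem 3 shows that no learner avoids the extra $\sqrt2$.

## 2 Setup and Problem Formulations

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\mathrm{clip}_\tau$ for entrywise projection onto $[-\tau,\tau]$. The letter $C$ denotes an absolute constant that may change between lines. As usual, we assume that suprema and near-maximizers are measurable and that the stated minimizers exist.

**Setup.** We use the model of Li and Oymak. Task $t\in[T]$ has $N$ examples $(x_{ti},y_{ti})$ drawn from $\mathcal D_t$, and all $n=NT$ examples are independent. Layer $\ell\in[L]$ has modules $\psi_\ell^1,\dots,\psi_\ell^{K_\ell}\in\Psi_\ell$. They map $\mathcal X_{\ell-1}$ into $\mathbb R^{p_\ell}$, where $\mathcal X_0$ is the input space and $\mathcal X_\ell=\Psi_\ell(\mathcal X_{\ell-1})$.

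Task $t$ has a pathway $\alpha_t\in\mathcal A=\prod_\ell[K_\ell]$ and a real-valued head $h_t\in\mathcal H$. It predicts with

$$f_t=h_t\circ\psi_L^{\alpha_t[L]}\circ\dots\circ\psi_1^{\alpha_t[1]}.$$

A hypothesis $f\in\mathcal F$ consists of the modules, the heads and the *routing* $\alpha=(\alpha_t)_{t\le T}$. We treat the heads as layer $L+1$, with $\Psi_{L+1}=\mathcal H$ and $\alpha_t[L+1]=t$. For a loss $\varphi$, put

$$
\widehat{\mathcal L}(f)=\frac1n\sum_{t,i}\varphi(f_t(x_{ti}),y_{ti}),\qquad \mathcal L(f)=\mathbb E\widehat{\mathcal L}(f),\qquad \mathcal R(f)=\mathcal L(f)-\min_{\mathcal F}\mathcal L .
$$

**Problem (1): Multipath MTL.** Bound $\mathcal R(\hat f)$ for a minimizer $\hat f$ of $\widehat{\mathcal L}$, in terms of the features that $\hat f$ computes on the training set.

**Problem (2): Adapting to the best features.** Find an estimator in $\mathcal F$ whose excess risk is small whenever *some* good supernet has simple features.

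## 3 Main Results

**Definition 1 (Gaussian complexity).** Let $\mathcal Q$ be a class of vector-valued maps and $Z=(z_i)_{i\le m}$ a list of inputs. With independent standard Gaussian vectors $g_i$, set

$$\widehat{\mathcal G}_Z(\mathcal Q)=\frac1m\,\mathbb E\sup_{q\in\mathcal Q}\sum_{i=1}^m\langle g_i,q(z_i)\rangle .$$

Its supremum over all lists of length $m$ in the domain of $\mathcal Q$ is $\widetilde{\mathcal G}_m(\mathcal Q)$.

Our two assumptions are those of Li and Oymak.

**Assumption 1.** All modules and heads are $\Gamma$-Lipschitz.

**Assumption 2.** For every $y$, the map $\varphi(\cdot,y):\mathbb R\to[0,1]$ is $\Gamma$-Lipschitz.

### 3.1 Results for Multipath Multitask Learning

**Definition 2 (Realized complexity).** For $f\in\mathcal F$, let $T_\ell^k$ be the number of tasks with $\alpha_t[\ell]=k$. Let $Z_\ell^k(f)$ list the $NT_\ell^k$ vectors that enter module $(\ell,k)$ when $f$ is run on the training inputs. Summing over the modules in use, define

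$$
\widehat{\mathcal C}_\ell(f)=\sum_k\frac{T_\ell^k}{T}\,\widehat{\mathcal G}_{Z_\ell^k(f)}(\Psi_\ell),\qquad
\widehat{\mathcal C}(f)=\sum_{\ell=1}^{L+1}\kappa_\ell\,\widehat{\mathcal C}_\ell(f),\qquad \kappa_\ell=(\sqrt2\,\Gamma)^{L+1-\ell}.
$$

The worst-case counterparts are

$$
\widetilde{\mathcal C}_\ell(\alpha)=\sum_k\frac{T_\ell^k}{T}\,\widetilde{\mathcal G}_{NT_\ell^k}(\Psi_\ell),\qquad
\widetilde{\mathcal C}(\alpha)=\Gamma_*\sum_{\ell=1}^{L+1}\widetilde{\mathcal C}_\ell(\alpha),\qquad \Gamma_*^2=\sum_{j=0}^L\Gamma^{2j}.
$$

Let $P(\alpha)$ be the number of distinct pathways among $\alpha_1,\dots,\alpha_T$, and let $\mathrm{Ent}(\alpha)$ be the entropy of their empirical distribution. Put

$$\mathrm{Route}(\alpha)=\min\Big\{\log|\mathcal A|,\ \mathrm{Ent}(\alpha)+\frac{P(\alpha)\log(2T|\mathcal A|)}{T}\Big\}.$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose Assumptions 1 and 2 hold, and define*

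$$
\mathrm{pen}(f)=C_0\,\Gamma\log(2n)\,\min\{\widehat{\mathcal C}(f),\widetilde{\mathcal C}(\alpha)\}+C_0\sqrt{\frac{\mathrm{Route}(\alpha)}{N}} .
$$

*With probability at least $1-\delta$,*

$$
|\mathcal L(f)-\widehat{\mathcal L}(f)|\le \mathrm{pen}(f)+C_0\sqrt{\frac{\log(2/\delta)}{n}}\quad\text{for all } f\in\mathcal F,\tag{3}
$$

*and every empirical risk minimizer satisfies*

$$
\mathcal R(\hat f)\le \mathrm{pen}(\hat f)+C_0\sqrt{\frac{\log(2/\delta)}{n}}.\tag{4}
$$

*If the routing is fixed in advance, the Route term can be omitted.*

The next lemma compares this with (1).

**Lemma 1.** *We have $\widehat{\mathcal C}_{L+1}(f)\le\widetilde{\mathcal C}_{L+1}(\alpha)=\widetilde{\mathcal G}_N(\mathcal H)$. If $f$ uses $\hat K_\ell$ modules of layer $\ell$, then*

$$
\widehat{\mathcal C}_\ell(f)\le\widetilde{\mathcal C}_\ell(\alpha)\le2\,\widetilde{\mathcal G}_{\lfloor n/\hat K_\ell\rfloor}(\Psi_\ell)\le4\sqrt{\hat K_\ell}\,\widetilde{\mathcal G}_n(\Psi_\ell).
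$$

Several remarks explain the scope of the theorem.

- **It contains the earlier theorem.** The Gaussian terms of Li and Oymak carry the factor $\Gamma\log(n)\sum_{j=0}^L\Gamma^j$, and $\Gamma_*\le\sum_{j=0}^L\Gamma^j$. So (4) and Lemma 1 recover (1), including its dependence on depth and its single logarithm.

- **Width and load.** The $\widetilde{\mathcal C}$ branch is the elementary part of the theorem, but it already gives polynomial gains. If $\widetilde{\mathcal G}_m(\Psi_\ell)\asymp m^{-a}$ with $a<1/2$, the factor $\sqrt{\hat K_\ell}$ becomes $\hat K_\ell^{\,a}$. In both branches, each module is weighted by its share of the tasks.

- **Groups of tasks.** Apply (3) to each set of $s$ tasks with confidence parameter $\delta2^{-s}/\binom Ts$. This bounds the generalization gaps of all groups at once, each by its own realized complexity. The additional cost is $C\sqrt{\log(2eT/s)/N}$.

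- **Proof idea.** The hypotheses with simple training features form a random class. Their test features may lie where the next layer is very rich, so ordinary symmetrization does not suffice. We hide the training set inside a double sample and describe the hypothesis layer by layer. At each layer we draw fresh hypotheses from the posterior given the description so far. Almost every point of the double sample is a *training* point for one of these draws, and we use that draw's feature as a reference at the point. Thus only training-set complexities appear. The $\sqrt2$ comes from $\mathbb E\|Z-Z'\|^2=2\,\mathbb E\|Z-\mathbb EZ\|^2$ for independent copies $Z,Z'$.

### 3.2 Adapting to the Best Features

The penalty is a function of the training inputs, so we may define

$$\check f\in\arg\min_{f\in\mathcal F}\ \widehat{\mathcal L}(f)+\mathrm{pen}(f).$$

For a fixed $f$, let $\mathcal C(f)=\mathbb E\,\widehat{\mathcal C}(f)$. This is a weighted sum of ordinary Gaussian complexities under the feature distributions of $f$.

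**Theorem 2.** *Under Assumptions 1 and 2,*

$$
\mathbb E\,\mathcal L(\check f)\le\inf_{f\in\mathcal F}\Big\{\mathcal L(f)+C_0\Gamma\log(2n)\min\{\mathcal C(f),\widetilde{\mathcal C}(\alpha)\}+C_0\sqrt{\tfrac{\mathrm{Route}(\alpha)}{N}}\Big\}+\frac{C}{\sqrt n}.
$$

*If the routing is fixed in advance, the Route term can be omitted here and in the penalty.*

## 4 Guarantees for Linear Representations

For linear and ReLU layers, the realized complexity is controlled by the singular values of the activations. We regard $Z_\ell^k(f)$ as a matrix with one row per example.

**Corollary 1.** *Let $\Psi_\ell=\{z\mapsto\varsigma(Bz):\|B\|\le\Gamma\}$, where $\varsigma$ is a fixed entrywise 1-Lipschitz map. Then*

$$\widehat{\mathcal C}_\ell(f)\le\frac{\Gamma\sqrt{p_\ell}}{n}\sum_k\|Z_\ell^k(f)\|_* .$$

*If each $Z_\ell^k(f)$ has rank $r_k$ and rows of norm at most $R$, this is at most $\Gamma R\sqrt{p_\ell\sum_kr_k/n}$.*

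A module is therefore charged for $p_\ell r_k$ parameters rather than $p_\ell p_{\ell-1}$, even when the low rank is an outcome of training. With nonparametric heads the gain can be exponential.

**Corollary 2.** *Let $L=\Gamma=1$ and $K_1=K$, let the loss satisfy Assumption 2, and let inputs be uniform on $\{\pm p^{-1/2}\}^p$. Let $\Psi_1$ contain all coordinate projections, and let $\mathcal H$ contain all 1-Lipschitz maps $\mathbb R^p\to[-1,1]$.*

*(a) If some population minimizer uses only projections of rank at most $r$, then*

$$\mathbb E\,\mathcal R(\check f)\le C\log(2n)\Big(\sqrt{\frac{Kp}{NT}}+\sqrt{\frac{2^r}{N}}\Big)+C\sqrt{\frac{\log K}{N}} .$$

*(b) Suppose $N,T\le e^{p/32}$, and let $X_t$ list the inputs of task $t$. With probability at least $1-e^{-p/32}$, every task has $\max_{\psi\in\Psi_1}\widehat{\mathcal G}_{\psi(X_t)}(\mathcal H)\ge1/\sqrt{2\pi}$. Moreover, there is a problem with $r=0$ for which, on this event, some ERM has excess risk at least $1/4-e^{-p/16}$.*

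By (b), both (1) and its input-dependent refinement are vacuous here. Part (b) also shows that Theorem 2 needs its penalty.

## 5 Insights from a Minimax Lower Bound

The next theorem shows that the weights $\kappa_\ell$ reflect the difficulty of the learning problem. The numbers $\omega_\ell$ allow the complexity to be placed in any chosen layers.

**Theorem 3.** *Let $\Gamma>0$, and let $\omega_1,\dots,\omega_L\ge0$ sum to one. Split the tasks into $K\le\min_\ell K_\ell$ groups of sizes $T_1,\dots,T_K$, and route group $k$ along $(k,\dots,k)$. Let $1\le d\le N\min_kT_k$ be an integer, and put $\varepsilon=\sum_k(T_k/T)(NT_k)^{-1/2}$.*

*There are classes and a loss satisfying Assumptions 1 and 2, and a family $\mathcal F_0\subset\mathcal F$ with this routing, such that the following hold.*

*(a) For every $f\in\mathcal F_0$ and every sample, $\widehat{\mathcal C}_{L+1}(f)=0$ and*

$$\Gamma\kappa_\ell\,\widehat{\mathcal C}_\ell(f)\le(2\omega_\ell\sqrt d+1)\,\varepsilon\qquad(\ell\le L).$$

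*(b) Every learner has expected excess risk at least $\sqrt d\,\varepsilon/16$ on some problem whose Bayes predictor $f^\star$ lies in $\mathcal F_0$. This includes improper learners that know the routing.*

*(c) If all $K_\ell=1$, then $\mathcal F_0$ contains an ERM for every sample.*

For $d\ge L^2$, parts (a) and (b) give the lower bound $\Gamma\,\mathcal C(f^\star)/48$. This matches Theorem 2 for a fixed routing up to the factor $C\log(2n)$.

**The constant $\sqrt2$ is optimal.** Take all $K_\ell=1$. Suppose that (4) or Theorem 2 held with complexity term $\Gamma\sum_\ell\chi_\ell\kappa_\ell\widehat{\mathcal C}_\ell$, or its expectation, for some multipliers $\chi_\ell\ge0$. Theorem 3 with $d=n$ and $\omega_j=1$ gives

$$\frac1{16}\le2\chi_j+\frac{C+\sum_{\ell\le L}\chi_\ell}{\sqrt n}\qquad\text{for each } j\le L .$$

If $\sum_\ell\chi_\ell=o(\sqrt n)$, every $\chi_j$ is therefore eventually at least $1/64$.

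Now try to replace $\sqrt2$ by $b<\sqrt2$, allowing any prefactor polynomial in $L$ and $\log n$. This means $\chi_\ell=\mathrm{poly}(L,\log n)(b/\sqrt2)^{L+1-\ell}$. At $L=\lceil\log n\rceil$ we get $\chi_1\to0$, a contradiction. So exponential growth in depth is unavoidable for these bounds even with 1-Lipschitz modules.

## 6 Related Work

- **Multitask representation learning.** The model and bound (1) are due to Li and Oymak (2023), following Baxter (2000), Maurer, Pontil, and Romera-Paredes (2016), and Tripuraneni, Jordan, and Jin (2020). The chain rules of Maurer (2016) and Chu and Raginsky (2023) avoid the logarithm, at the price of a quantity maximized over pairs of feature sets. Watkins et al. (2023) and Zhang et al. (2024) obtain faster rates under further conditions on the loss or the model, which is a complementary direction. Our $\widetilde{\mathcal C}$ branch refines the layerwise covering used by Bartlett, Foster, and Telgarsky (2017) and by Li and Oymak.

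- **Bounds that depend on the trained model.** Sample-dependent hierarchies go back to Shawe-Taylor et al. (1998). For neural networks, Arora et al. (2018), Wei and Ma (2019), and Suzuki, Abe, and Nishimura (2020) use properties of the trained activations. Corollary 1 is in their spirit. Yu et al. (2026) and Göring et al. (2026) study bounds based on embedding geometry. We know of no earlier bound for arbitrary Lipschitz classes in terms of their Gaussian complexities at the realized training features.

- **Proof techniques.** Measuring information about a hidden training set within a double sample follows Steinke and Zakynthinou (2020). Information and chaining were combined by Audibert and Bousquet (2007) and Asadi, Abbe, and Verdú (2018), and lossy descriptions were used by Sefidgaran et al. (2022). Daniely and Granot (2019) propagate unbiased descriptions through layers. Our quantizer applies multilevel debiasing, as in Rhee and Glynn (2015), to a generic chain. Truncating a chain goes back to Ossiander (1987), and conditioning on a bad event to obtain a tail bound goes back to Marton (1986). The new step is the choice of reference features in Lemma 5.

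## 7 Discussion

The generalization gap of a supernet can be bounded by the complexity of each layer at its own training features. The optimal exponential cost of doing so is $\sqrt2$ per layer.

Three questions remain. First, our upper and lower bounds differ by a logarithm, and Theorem 3 does not address the head or routing terms. Second, the lower bound uses features of very high dimension, so narrow layers may allow a smaller base. Third, our results are statistical, and minimizing the penalized objective efficiently is open.

## Organization of the Supplementary Material

Appendix A introduces the double sample and states the Gaussian results we cite. Appendices B, C and D prove the results of Sections 3, 4 and 5, respectively.

## A Useful Definitions

The Gaussian width of a Euclidean set $V$ is $w(V)=\mathbb E\sup_{\zeta\in V}\langle g,\zeta\rangle$. We use three classical facts (see Talagrand 2014).

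- **Majorizing measures.** A finite $V$ has nested partitions $\mathcal P_0=\{V\},\mathcal P_1,\dots$ with $|\mathcal P_k|\le2^{2^k}$ such that $\sum_k2^{k/2}\operatorname{diam}\mathcal P_k(\zeta)\le Cw(V)$ for all $\zeta\in V$. Here $\mathcal P_k(\zeta)$ is the cell containing $\zeta$.
- **Sudakov minoration.** A finite $V$ contains an $\epsilon$-net of log-cardinality at most $Cw(V)^2/\epsilon^2$.
- **Sudakov–Fernique.** A 1-Lipschitz map does not increase Gaussian width.

**Double sample.** Fix a routing $\alpha$ and index the $n$ sample positions by $i\in[n]$. Let $U=[n]\times\{\pm1\}$. Each $u=(i,\pm1)$ carries an example $(x_u,y_u)$ of the task that owns position $i$. These examples are fixed until Appendix B.3.

A vector $\sigma\in\{\pm1\}^n$ selects the training set $S_\sigma=\{(i,\sigma_i):i\in[n]\}$. Let $v_i(f)\in[-1,1]$ be the loss of $f$ at $(i,-1)$ minus its loss at $(i,+1)$. Then

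$$\langle\sigma,v(f)\rangle=n\big(\widehat{\mathcal L}_{S_{-\sigma}}(f)-\widehat{\mathcal L}_{S_\sigma}(f)\big).$$

A *selection* is a law $\nu$ on $\{\pm1\}^n$, together with a hypothesis $f^\sigma$ with routing $\alpha$ for each $\sigma$ in its support. We let $\sigma\sim\nu$ and write

$$v=v(f^\sigma),\qquad D=\mathrm{KL}(\nu\,\|\,\text{uniform})\le n\log2 .$$

A *message* is a random variable with finitely many values, jointly distributed with $\sigma$. Mutual information is denoted by $I$.

**Definition 3.** A selection is *$A$-compressible* if for every $m\ge1$ there is a message $M$ that determines a vector $c\in[-1,1]^n$ and a set $\mathcal E\subset[n]$ with

$$
I(\sigma;M)\le m,\qquad\mathbb E|\mathcal E|\le8(m+D)+1,\qquad\mathbb E\sum_{i\notin\mathcal E}(v_i-c_i)^2\le\frac{A^2}{m}.
$$

## B Proofs in Section 3

### B.1 Supporting Lemmas

**Lemma 2.** *Every message satisfies $\mathbb E\|\mathbb E[\sigma\mid M]\|^2\le2(I(\sigma;M)+D)$. Hence, for a vector $Y$ determined by $M$,*

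$$\mathbb E\langle\sigma,Y\rangle\le\sqrt{2(I(\sigma;M)+D)\,\mathbb E\|Y\|^2}.$$

**Proof.** The divergence of the law of $\sigma$ given $M$ from the uniform law has mean $I(\sigma;M)+D$. By subadditivity of entropy, it is at least the sum of the divergences of the coordinates. By Pinsker's inequality, the $i$th of these is at least $\mathbb E[\sigma_i\mid M]^2/2$. The second claim follows by Cauchy–Schwarz. ∎

**Lemma 3 (Unbiased quantization).** *Let $V$ be finite and $\lambda>0$. There are a random map $\zeta\mapsto\hat\zeta$ with finite range and a law $Q$ such that, for every $\zeta\in V$,*

$$
\mathbb E\hat\zeta=\zeta,\qquad\mathbb E\|\hat\zeta-\zeta\|^2\le\frac{Cw(V)}{\lambda},\qquad\mathrm{KL}(\mathrm{law}(\hat\zeta)\,\|\,Q)\le C\lambda w(V).
$$

**Proof.** Choose a representative of each cell in the majorizing-measure partitions. The cells are eventually singletons, because $V$ is finite and the series converges. Differences of successive representatives give a finite expansion $\zeta=\zeta_0+\sum_{k\ge1}\Delta_k(\zeta)$. Each $\Delta_k$ takes at most $2^{2^k}$ values, and

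$$\sum_k2^{k/2}\|\Delta_k(\zeta)\|\le\gamma:=Cw(V).$$

Keep the terms independently with probabilities $\pi_k=\min\{1,\lambda2^{-k/2}\|\Delta_k\|\}$, and set

$$\hat\zeta=\zeta_0+\sum_{k\text{ kept}}\Delta_k/\pi_k .$$

This is unbiased. Its variance is at most $\sum_{k:\,0<\pi_k<1}\|\Delta_k\|^2/\pi_k\le\gamma/\lambda$.

The vector $\hat\zeta$ is a fixed function of one symbol per level, which is $\Delta_k$ if the term is kept and blank otherwise. Levels at which $\Delta_k$ vanishes identically may be ignored. Let $q_k=\min\{1/2,\lambda\gamma2^{-k}\}$, so that $\pi_k\le2q_k$. Let $Q_k$ give mass $1-q_k$ to the blank and spread $q_k$ evenly over the nonzero values of $\Delta_k$. The divergence of the $k$th symbol from $Q_k$ is at most

$$\pi_k\log(2\cdot2^{2^k})+\log\frac1{1-q_k}\le2^{k+1}\pi_k+2q_k .$$

The sum over $k\ge1$ is at most $4\lambda\gamma$. Take $Q$ to be the image of $\bigotimes_kQ_k$ and apply the data processing inequality. ∎

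**Lemma 4 (Chaining with exceptions).** *An $A$-compressible selection satisfies*

$$\mathbb E\langle\sigma,v\rangle\le CA\log(2n)+C\sqrt{n(D+1)}.$$

**Proof.** Put $m_k=2^k(D+1)$, $B=A+m_0$ and $\tau_k=2B/m_k$. Let $J$ be the least $k\ge0$ with $m_k\ge n$. For $0\le k\le J$, take $(M^k,c^k,\mathcal E^k)$ from Definition 3 with $m=m_k$, conditionally independently given $\sigma$. Then

$$I(\sigma;M^0,\dots,M^k)+D\le\sum_{j\le k}m_j+D\le3m_k .$$

Let $F_k=\mathcal E^k\cup\{i:|v_i-c_i^k|>\tau_k/3\}$. Markov's inequality gives

$$\mathbb E|F_k|\le16m_k+\frac{9A^2}{m_k\tau_k^2}\le19m_k .$$

Define $\bar c^0=c^0$ and $\bar c^k=\bar c^{k-1}+\mathrm{clip}_{\tau_k}(c^k-\bar c^{k-1})$. The vector $\bar c^k$ is determined by $M^0,\dots,M^k$.

*Increments.* If $i\notin F_0\cup\dots\cup F_k$, then $|c_i^j-c_i^{j-1}|\le\tau_j/3+\tau_{j-1}/3=\tau_j$ for $1\le j\le k$. So coordinate $i$ has not been clipped up to level $k$. Hence

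$$\mathbb E\|\bar c^k-\bar c^{k-1}\|^2\le38m_k\tau_k^2+\frac{2A^2}{m_k}+\frac{2A^2}{m_{k-1}}\le\frac{158B^2}{m_k}.$$

Lemma 2 gives $\mathbb E\langle\sigma,\bar c^k-\bar c^{k-1}\rangle\le31B$. It also gives $\mathbb E\langle\sigma,\bar c^0\rangle\le2\sqrt{nm_0}$.

*Remainder.* Fix $i$ and let $\xi_k=(|v_i-\bar c_i^k|-\tau_k)_+$. We have $\xi_0=0$ since $\tau_0\ge2$, and always $\xi_k\le\xi_{k-1}+2\tau_k$. If $i\notin F_k$, then in fact $\xi_k\le\xi_{k-1}$. There are two cases.

- If the step is not clipped, or if it passes $v_i$, then $|v_i-\bar c_i^k|\le|v_i-c_i^k|\le\tau_k$, so $\xi_k=0$.
- Otherwise the step has length $\tau_k$. If it moves toward $v_i$, the error drops by $\tau_k=\tau_{k-1}-\tau_k$, so $\xi_k=\xi_{k-1}$. It cannot move away from $v_i$, since that would give $|v_i-c_i^k|\ge\tau_k$.

Summing over $i$,

$$\mathbb E\|v-\bar c^J\|_1\le n\tau_J+\sum_{k=1}^J2\tau_k\,\mathbb E|F_k|\le2B+76JB .$$

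Altogether, $\mathbb E\langle\sigma,v\rangle\le2\sqrt{nm_0}+C(J+1)(A+m_0)$. Finally, $J+1\le2+(\log_2(n/m_0))_+$ and $1\le m_0\le2n$. These give $J+1\le C\log(2n)$ and $(J+1)m_0\le C\sqrt{nm_0}$. ∎

### B.2 Describing a Supernet Through Training Features

For $u\in U$, let $\psi^\sigma_{\ell,u}$ be the layer-$\ell$ module that $f^\sigma$ assigns to the task of $u$. Define the features by $z_0^\sigma(u)=x_u$ and $z_\ell^\sigma(u)=\psi_{\ell,u}^\sigma(z_{\ell-1}^\sigma(u))$.

Both lemmas below construct a set $G\subset U$ and estimates $\hat z(u)$ of the predictions $z_{L+1}^\sigma(u)$ for $u\in G$. Given these, let $\mathcal E$ contain each $i$ for which $(i,+1)$ or $(i,-1)$ lies outside $G$. For $i\notin\mathcal E$, define $c_i$ like $v_i$, with $\hat z$ in place of the predictions. For $i\in\mathcal E$, put $c_i=0$. Assumption 2 gives $c\in[-1,1]^n$ and

$$\sum_{i\notin\mathcal E}(v_i-c_i)^2\le2\Gamma^2\sum_{u\in G}|z_{L+1}^\sigma(u)-\hat z(u)|^2.\tag{5}$$

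**Lemma 5.** *Let $W=n\,\mathbb E\,\widehat{\mathcal C}(f^\sigma;S_\sigma)$, where the complexity of $f^\sigma$ is computed on its own training set. If $W<\infty$, the selection is $C\Gamma W$-compressible.*

**Proof.** Put $w_\ell(\sigma)=n\widehat{\mathcal C}_\ell(f^\sigma;S_\sigma)$ and $\bar w_\ell=\mathbb Ew_\ell(\sigma)$, so that $W=\sum_\ell\kappa_\ell\bar w_\ell$. For $\rho\in\operatorname{supp}\nu$, define the finite set

$$V_\ell(\rho)=\Big\{\big(\psi_{\ell,u}^{\sigma'}(z_{\ell-1}^\rho(u))\big)_{u\in S_\rho}:\ \sigma'\in\operatorname{supp}\nu\Big\}.$$

All the hypotheses have the same routing. Maximizing over each module separately therefore gives $w(V_\ell(\rho))\le w_\ell(\rho)$.

Fix $\lambda>0$. Let $\beta=\sqrt3/2$, and choose an integer $q$ with $2n(L+1)(3/4)^q\le1$.

**Step 1: Construction.** We build nested messages $M_\ell$, each determining a set $G_\ell\subset U$ and estimates $\hat z_\ell(u)$ for $u\in G_\ell$. Start with a constant $M_0$, with $G_0=U$, and with $\hat z_0(u)=x_u$. For $\ell=1,\dots,L+1$, proceed as follows.

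1. Draw $\rho^1,\dots,\rho^q$ from the law of $\sigma$ given $M_{\ell-1}$, so that $\sigma,\rho^1,\dots,\rho^q$ are conditionally i.i.d. Each $\rho^j$ has marginal law $\nu$.
2. For each $j$, form $\zeta^j=\big(\psi_{\ell,u}^\sigma(z_{\ell-1}^{\rho^j}(u))\big)_{u\in S_{\rho^j}}$. Quantize it to $\hat\zeta^j$ by Lemma 3, using the set $V_\ell(\rho^j)$, the parameter $\lambda\kappa_\ell\beta^{j-1}$ and fresh randomness.
3. Let $M_\ell$ consist of $M_{\ell-1}$, all $\rho^j$ and all $\hat\zeta^j$.
4. Let $\eta(u)=\mathbb P(u\in S_\sigma\mid M_{\ell-1})$, and put
$$G_\ell=\Big\{u\in G_{\ell-1}:\ \eta(u)\ge\tfrac14,\ u\in\textstyle\bigcup_jS_{\rho^j}\Big\}.$$
5. For $u\in G_\ell$, let $j(u)$ be the first $j$ with $u\in S_{\rho^j}$. Define the reference feature $z'(u)=z_{\ell-1}^{\rho^{j(u)}}(u)$ and the estimate $\hat z_\ell(u)=\hat\zeta^{j(u)}(u)$.

Modules are applied only to true features of some hypothesis, so every expression is defined.

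**Step 2: Information.** Given $M_{\ell-1}$, the draws $\rho^j$ are independent of $\sigma$. Given also these draws, the reference laws $Q$ of Lemma 3 do not depend on $\sigma$. Conditional mutual information is at most the mean divergence from such a reference law. The chain rule thus gives

$$I(\sigma;M_{L+1})\le\sum_\ell\sum_jC\lambda\kappa_\ell\beta^{j-1}\bar w_\ell\le C\lambda W.\tag{6}$$

**Step 3: Error.** We track the error on training points and the error on all retained points:

$$
r_\ell^2=\mathbb E\sum_{u\in G_\ell\cap S_\sigma}\|z_\ell^\sigma(u)-\hat z_\ell(u)\|^2,\qquad
s_\ell^2=\mathbb E\sum_{u\in G_\ell}\|z_\ell^\sigma(u)-\hat z_\ell(u)\|^2 .
$$

For $u\in G_\ell$,

$$
z_\ell^\sigma(u)-\hat z_\ell(u)=\big[\psi_{\ell,u}^\sigma(z_{\ell-1}^\sigma(u))-\psi_{\ell,u}^\sigma(z'(u))\big]+\big[\zeta^{j(u)}(u)-\hat\zeta^{j(u)}(u)\big].\tag{7}
$$

Condition on $(\sigma,M_{\ell-1},\rho^1,\dots,\rho^q)$. Then $G_\ell$, $S_\sigma$, $j(u)$ and the first bracket are fixed, and the second bracket has mean zero. So the cross terms vanish in both $r_\ell^2$ and $s_\ell^2$.

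*The second bracket.* Condition instead on $(\sigma,M_{\ell-1},\rho^j,\hat\zeta^j)$. The draws $\rho^1,\dots,\rho^{j-1}$ remain independent with the posterior law. If $\eta(u)\ge1/4$, they all miss $u$ with probability at most $(3/4)^{j-1}=\beta^{2(j-1)}$. The total contribution of the second bracket is therefore at most

$$\sum_j\beta^{2(j-1)}\,\mathbb E\|\zeta^j-\hat\zeta^j\|^2\le\frac{C\bar w_\ell}{\lambda\kappa_\ell}=:\epsilon_\ell^2 .$$

*The first bracket.* Condition on $M_{\ell-1}$ and fix $u\in G_{\ell-1}$ with $\eta(u)\ge1/4$. Let $\mu_u$ be the law of $z_{\ell-1}^\sigma(u)$ given also $u\in S_\sigma$, and put

$$\vartheta(u)=\eta(u)\int\|z-\hat z_{\ell-1}(u)\|^2\,d\mu_u(z).$$

The sum of $\vartheta(u)$ over these $u$ has mean at most $r_{\ell-1}^2$.

The event $u\in G_\ell$ and the vector $z'(u)$ depend only on the draws, so they are conditionally independent of $\sigma$. Given that event, $z'(u)$ has law $\mu_u$, by rejection sampling. The mean squared distance between two independent samples of $\mu_u$ is twice its variance. Hence

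$$
\mathbb E\big[\mathbf 1\{u\in G_\ell\cap S_\sigma\}\,\|z_{\ell-1}^\sigma(u)-z'(u)\|^2\,\big|\,M_{\ell-1}\big]\le2\vartheta(u),
$$

$$
\mathbb E\big[\mathbf 1\{u\in G_\ell\}\,\|z'(u)-\hat z_{\ell-1}(u)\|^2\,\big|\,M_{\ell-1}\big]\le\vartheta(u)/\eta(u)\le4\vartheta(u).
$$

Apply Assumption 1 in (7). For $s_\ell$, also use Minkowski's inequality through the point $\hat z_{\ell-1}(u)$. This gives

$$
r_\ell^2\le2\Gamma^2r_{\ell-1}^2+\epsilon_\ell^2,\qquad s_\ell^2\le\Gamma^2(s_{\ell-1}+2r_{\ell-1})^2+\epsilon_\ell^2 .
$$

Define $R_0=0$ and $R_\ell^2=2\Gamma^2R_{\ell-1}^2+\epsilon_\ell^2$. By induction, $r_\ell\le R_\ell$ and $s_\ell\le5R_\ell$, the latter because $(5+2)^2\le2\cdot25$. Therefore

$$s_{L+1}^2\le25\sum_\ell\kappa_\ell^2\epsilon_\ell^2\le CW/\lambda.\tag{8}$$

Choose $\lambda$ so that the right side of (6) equals $m$. If $W=0$, any $\lambda$ works. Take $M=M_{L+1}$, $G=G_{L+1}$ and $\hat z=\hat z_{L+1}$. Then (5) and (8) bound the squared error by $C\Gamma^2W^2/m$.

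**Step 4: Exceptional points.** A point $u=(i,\pm1)$ can be discarded for two reasons.

First, we may have $\eta(u)<1/4$ at some layer. Then the martingale $\mathbb E[\sigma_i\mid M_\ell]$ exceeds $1/2$ in absolute value at some time. By Doob's inequality and Lemma 2, the expected number of such $i$ is at most

$$4\,\mathbb E\|\mathbb E[\sigma\mid M_{L+1}]\|^2\le8(m+D).$$

Second, all $q$ draws may miss a point with $\eta(u)\ge1/4$. The expected number of these events is at most $2n(L+1)(3/4)^q\le1$.

Thus $\mathbb E|\mathcal E|\le8(m+D)+1$, as required. ∎

**Lemma 6.** *If $\widetilde{\mathcal C}(\alpha)<\infty$, every selection is $C\Gamma n\,\widetilde{\mathcal C}(\alpha)$-compressible.*

**Proof.** Put $\tilde w_\ell=n\widetilde{\mathcal C}_\ell(\alpha)$ and $\hat z_0(u)=x_u$, and fix $\lambda>0$. Suppose $\hat z_{\ell-1}\in\mathcal X_{\ell-1}^U$ has been constructed. As $\sigma'$ ranges over $\operatorname{supp}\nu$, the vectors $(\psi_{\ell,u}^{\sigma'}(\hat z_{\ell-1}(u)))_{u\in U}$ form a finite set. Splitting $U$ into its two halves shows that this set has width at most $2\tilde w_\ell$.

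By Sudakov minoration, the set contains a $\sqrt{\tilde w_\ell/\lambda}$-net of log-cardinality at most $C\lambda\tilde w_\ell$. (If $\tilde w_\ell=0$, the set is a single point.) Let $\hat z_\ell\in\mathcal X_\ell^U$ be the net point nearest to the vector indexed by $\sigma$.

The message $(\hat z_1,\dots,\hat z_{L+1})$ has entropy at most $C\lambda\sum_\ell\tilde w_\ell$. By Assumption 1 and Cauchy–Schwarz,

$$\|z_{L+1}^\sigma-\hat z_{L+1}\|^2\le\Big(\sum_\ell\Gamma^{L+1-\ell}\sqrt{\tilde w_\ell/\lambda}\Big)^2\le\frac{\Gamma_*^2}{\lambda}\sum_\ell\tilde w_\ell .$$

Choose $\lambda$ so that the entropy bound equals $m$, or arbitrarily if all $\tilde w_\ell$ vanish. Then apply (5) with $G=U$. ∎

### B.3 Proof of Theorem 1

Fix $\alpha$. For a sample $S$, let $\Pi(f,S)$ be either $C_1\Gamma n\log(2n)\,\widehat{\mathcal C}(f;S)$ or $C_1\Gamma n\log(2n)\,\widetilde{\mathcal C}(\alpha)$. We treat the two choices separately. By Lemmas 4–6, there are absolute constants $C_1,C_2$ such that every selection with finite values of $\Pi$ satisfies

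$$\mathbb E\big[\langle\sigma,v(f^\sigma)\rangle-\Pi(f^\sigma,S_\sigma)\big]\le C_2\sqrt{n(D+1)}.\tag{9}$$

**Step 1: A tail bound on the double sample.** Fix $s>0$. Let $\mathcal B$ be the set of $\sigma$ for which some $f$ with routing $\alpha$ has

$$\langle\sigma,v(f)\rangle-\Pi(f,S_\sigma)>s .$$

If $\mathcal B$ is nonempty, choose such an $f^\sigma$ for each of its elements, and let $\nu$ be uniform on $\mathcal B$. The values $\Pi(f^\sigma,S_\sigma)$ are finite, and $D=\log(2^n/|\mathcal B|)$. So (9) gives

$$2^{-n}|\mathcal B|\le\exp\big(1-s^2/(C_2^2n)\big).\tag{10}$$

**Step 2: Symmetrization.** Now place the training sample $S$ at the points $(i,+1)$ and an independent copy $S'$ at the points $(i,-1)$. Swapping within pairs preserves the joint law. So $\mathbb P((1,\dots,1)\in\mathcal B)$ is at most the right side of (10).

Suppose that $S$ admits an $f$ with routing $\alpha$ and

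$$n\big(\mathcal L(f)-\widehat{\mathcal L}_S(f)\big)>\Pi(f,S)+s+\sqrt n.\tag{11}$$

Given $S$, the variable $n\widehat{\mathcal L}_{S'}(f)$ has variance at most $n/4$. By Chebyshev's inequality, it is at least $n\mathcal L(f)-\sqrt n$ with probability at least $3/4$. In that case $(1,\dots,1)\in\mathcal B$. Hence (11) has probability at most $\frac43\exp(1-s^2/(C_2^2n))$.

The opposite deviation follows by using the loss $1-\varphi$. A union bound over both signs and both choices of $\Pi$ proves (3) for a fixed routing, without the Route term.

**Step 3: All routings.** At most $(T|\mathcal A|)^P$ empirical distributions are supported on exactly $P$ pathways. Each is realized by at most $e^{T\,\mathrm{Ent}}$ routings, where Ent is its entropy. Therefore

$$\sum_\alpha e^{-T\,\mathrm{Route}(\alpha)}\le1+\sum_{P\ge1}2^{-P}=2 .$$

Apply Step 2 to each $\alpha$ with confidence parameter $\frac\delta4e^{-T\,\mathrm{Route}(\alpha)}$. This proves (3) with probability at least $1-\delta/2$.

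**Step 4: ERM.** Let $f^\star$ minimize $\mathcal L$. By Hoeffding's inequality, with probability at least $1-\delta/2$,

$$\widehat{\mathcal L}(\hat f)\le\widehat{\mathcal L}(f^\star)\le\mathcal L(f^\star)+\sqrt{\log(2/\delta)/(2n)} .$$

Together with (3), this gives (4) after enlarging $C_0$. ∎

### B.4 Proof of Lemma 1

The statement about heads and the first inequality follow from the definitions. Put $\Omega(m)=m\widetilde{\mathcal G}_m(\Psi_\ell)$. This function is nondecreasing by Jensen's inequality, and subadditive by splitting the supremum. Repeating each input $K$ times shows that $\Omega(Km)\ge\sqrt K\,\Omega(m)$.

Take $K=\hat K_\ell$ and $m=\lfloor n/K\rfloor\ge n/(2K)$. Then

$$n\widetilde{\mathcal C}_\ell(\alpha)=\sum_k\Omega(NT_\ell^k)\le\Big(\frac nm+K\Big)\Omega(m)\le2n\,\widetilde{\mathcal G}_m(\Psi_\ell).$$

Finally, $\sqrt K\,\Omega(m)\le\Omega(n)$ gives $\widetilde{\mathcal G}_m(\Psi_\ell)\le2\sqrt K\,\widetilde{\mathcal G}_n(\Psi_\ell)$. ∎

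### B.5 Proof of Theorem 2

Let $\Delta=\sup_f\big(\mathcal L(f)-\widehat{\mathcal L}(f)-\mathrm{pen}(f)\big)_+$. Integrating the tail bound (3) gives $\mathbb E\Delta\le C/\sqrt n$. For every fixed $f$,

$$\mathcal L(\check f)\le\widehat{\mathcal L}(\check f)+\mathrm{pen}(\check f)+\Delta\le\widehat{\mathcal L}(f)+\mathrm{pen}(f)+\Delta .$$

Take expectations, and bound the mean of the minimum by the minimum of the means. ∎

## C Proofs in Section 4

**Proof of Corollary 1.** Let $Z$ have $m$ rows, and let $G$ be an $m\times p_\ell$ standard Gaussian matrix. Sudakov–Fernique removes $\varsigma$, and norm duality then gives $m\widehat{\mathcal G}_Z(\Psi_\ell)\le\Gamma\,\mathbb E\|G^\top Z\|_*$. With the singular value decomposition $Z=\sum_js_ja_jb_j^\top$,

$$\mathbb E\|G^\top Z\|_*\le\sum_js_j\,\mathbb E\|G^\top a_j\|\le\sqrt{p_\ell}\,\|Z\|_* .$$

Summing over modules proves the first claim. For the second, use $\|Z_\ell^k\|_*\le R\sqrt{r_kNT_\ell^k}$ and Cauchy–Schwarz. ∎

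**Proof of Corollary 2.** (a) On any $m$ inputs,

$$\widehat{\mathcal G}(\Psi_1)\le\frac1m\sum_{j=1}^p\mathbb E\Big|\sum_ig_{ij}x_{ij}\Big|\le\sqrt{p/m}.$$

By Cauchy–Schwarz, $\widehat{\mathcal C}_1\le\sqrt{Kp/n}$. Under the given minimizer, the features of a task take at most $2^r$ values. If their multiplicities are $N_a$, the head complexity is at most $\sum_a\sqrt{N_a}/N\le\sqrt{2^r/N}$. Now apply Theorem 2.

(b) By Hoeffding's inequality, two independent inputs are at distance less than one with probability at most $e^{-p/8}$. So the inputs within every task are 1-separated, except with probability $TN^2e^{-p/8}\le e^{-p/32}$.

On this event, for any values $a_i\in\{\pm1/2\}$, the function

$$h(x)=\sum_ia_i\,(1-2\|x-x_{ti}\|)_+$$

belongs to $\mathcal H$ and satisfies $h(x_{ti})=a_i$. The identity lies in $\Psi_1$, so the maximal head complexity is at least $\mathbb E|g|/2=1/\sqrt{2\pi}$.

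For the last claim, use the loss $\min\{1,|\hat y-y|\}$. Independently of the input, let $y=1/2$ with probability $3/4$ and $y=-1/2$ otherwise. The constant $1/2$ is optimal and has risk $1/4$, so $r=0$ applies. The identity module with the heads above and $a_i=y_{ti}$ has zero training loss. It predicts zero at a fresh input with probability at least $1-Ne^{-p/8}$, and predicting zero costs $1/2$. Its excess risk is thus at least $1/4-Ne^{-p/8}\ge1/4-e^{-p/16}$. ∎

## D Proofs in Section 5

**Proof of Theorem 3.** The construction repeatedly enlarges a simplex. Its vertices $ae_\theta$ are at mutual distance $\sqrt2a$. So a $\Gamma$-Lipschitz module can send one vertex to $\sqrt2\,\Gamma ae_\theta$ and all the others to zero.

**Step 1: The classes.** Let $\Theta=\{\pm1\}^d$, and let $(e_\theta)$ be the standard basis of $\mathbb R^\Theta$. Put

$$b_\ell=\frac{\omega_\ell}{\Gamma\kappa_\ell},\qquad a_0=0,\qquad a_\ell=\sqrt2\,\Gamma a_{\ell-1}+b_\ell .$$

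Then $\Gamma\kappa_\ell a_\ell=\sum_{j\le\ell}\omega_j\le1$. In particular, $\sqrt2\,\Gamma^2a_L=1$.

The input space consists of the points $x_j=(j\Gamma^{-L-2},0)\in\mathbb R\times\mathbb R^\Theta$ for $j\in[d]$. The class $\Psi_\ell$ consists of the $\Gamma$-Lipschitz maps

$$\psi_{\ell,\theta}(s,z)=\Big(\Gamma s,\ \big[b_\ell+\Gamma\big(\sqrt2a_{\ell-1}-\|z-a_{\ell-1}e_\theta\|\big)_+\big]e_\theta\Big),\qquad\theta\in\Theta .$$

The class $\mathcal H$ has the single element

$$h(j\Gamma^{-2},z)=\Gamma\sum_\theta\theta_j\big(a_L/\sqrt2-\|z-a_Le_\theta\|\big)_+ .$$

The summands are nonzero on disjoint open balls. So $h$ is $\Gamma$-Lipschitz in $z$, and $|h|\le1/(2\Gamma)$. Points with different $j$ are at least $\Gamma^{-2}$ apart, so $h$ is $\Gamma$-Lipschitz on its whole domain. The loss is

$$\varphi(\hat y,y)=\tfrac12-\operatorname{sgn}(y)\,\mathrm{clip}_{1/2}(\Gamma\hat y).$$

Let $\mathcal F_0$ contain the hypotheses in which group $k$ uses the same parameter $\theta^k$ in every layer.

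**Step 2: Parts (a) and (c).** At $z=a_{\ell-1}e_\theta$, the second component of $\psi_{\ell,\theta'}$ is $a_\ell e_\theta$ if $\theta'=\theta$, and $b_\ell e_{\theta'}$ otherwise. So under $f\in\mathcal F_0$, the second component for group $k$ after layer $\ell$ is $a_\ell e_{\theta^k}$. The prediction at $x_j$ is $\theta_j^k/(2\Gamma)$.

The first component is common to all modules and contributes nothing to Gaussian complexity. With independent standard Gaussians $(g_\theta)$, we get

$$
\widehat{\mathcal G}_{Z_\ell^k(f)}(\Psi_\ell)\le\frac{b_\ell\,\mathbb E\max_\theta g_\theta+(a_\ell-b_\ell)\,\mathbb E(g_{\theta^k})_+}{\sqrt{NT_k}}\le\frac{2b_\ell\sqrt d+a_\ell}{\sqrt{NT_k}} .
$$

Multiply by $\Gamma\kappa_\ell T_k/T$ and sum over $k$. This proves (a), since a singleton head class has zero complexity.

The loss is affine in the clipped prediction, and $\mathcal F_0$ realizes every pattern of extreme predictions on the $d$ inputs. If all $K_\ell=1$, every hypothesis uses one predictor for all tasks. Taking each $\theta_j$ to be a majority sign of the labels at $x_j$ then gives an ERM. This proves (c).

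**Step 3: Part (b).** We use Assouad's method. Put $n_k=NT_k$ and $\gamma_k=\frac14\sqrt{d/n_k}\le\frac14$. For tasks in group $k$, let the input be $x_j$ with $j$ uniform on $[d]$, and let $y\in\{\pm1\}$ have mean $\gamma_k\theta_j^k$. The corresponding member of $\mathcal F_0$ is Bayes optimal.

For a predictor $f_t$ of a task in group $k$, write $u_j=2\,\mathrm{clip}_{1/2}(\Gamma f_t(x_j))\in[-1,1]$. Its excess risk is

$$\frac{\gamma_k}{2d}\sum_{j=1}^d(1-\theta_j^ku_j).$$

Flipping one sign $\theta_j^k$ changes the law of the whole sample by a KL divergence of

$$\frac{n_k}{d}\,\gamma_k\log\frac{1+\gamma_k}{1-\gamma_k}\le\frac{8n_k\gamma_k^2}{3d}=\frac16 .$$

By Pinsker's inequality, the two laws have total variation distance less than $1/2$. Under independent uniform signs, it follows that $\mathbb E[\theta_j^ku_j]\le1/2$ for every learner.

Each task in group $k$ therefore has mean excess risk at least $\gamma_k/4$. Averaging over tasks gives

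$$\sum_k\frac{T_k}{T}\cdot\frac{\gamma_k}{4}=\frac{\sqrt d\,\varepsilon}{16},$$

and some choice of signs attains at least this average. ∎
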